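\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\bC}{\bar{\mathcal{C}}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\pf}{\noindent{\bf Proof:} }

\begin{document}

\title{Sharp Thresholds for Gaussian Marginals\\ of Arbitrary Quartic Tensor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At small coupling, the trace invariants of quartic tensor models are known to have a Gaussian large $N$ limit. We determine how much of the tensor itself is Gaussian in total variation. We treat complex tensors of rank $D\ge3$ with any nonempty set of connected quartic interactions, in the standard scaling and at any fixed positive coupling. We give a necessary and sufficient condition for the projection on a complex subspace to be asymptotically Gaussian, and we compute the limiting distance in the critical regime. Any $o(N^{D-1})$ entries are asymptotically independent Gaussians, while any set of $M\gg N^{D-1/2}$ entries is asymptotically singular with respect to every Gaussian law. Both exponents are optimal, whether or not the interactions are melonic.
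\end{abstract}

\section{Introduction}

Invariant random tensors extend random matrices to higher rank but, unlike matrices, they tend to be Gaussian at large $N$. Gurau's universality theorem \cite{univ} derives this from a bound on the cumulants. The bound was established in \cite{beyond} for the melonic quartic model. Delepouve, Gurau and Rivasseau \cite{DGR} proved it for an arbitrary set $\cQ$ of quartic interactions with coupling $0\le\lambda<1/(8|\cQ|)$. Later work covers enhanced scalings \cite{BDR} and, order by order in the couplings, other interactions \cite{Smith}.

These results concern observables of fixed degree. In the limit obtained in \cite{DGR}, the non melonic interactions leave no trace at all. How far can this statement be pushed? In particular, how many entries of the tensor can be replaced by independent Gaussians without \emph{any} observable noticing? We answer this for every $\cQ$ and every fixed $\lambda>0$. The answer lies between $N^{D-1}$ and $N^{D-1/2}$, depending on the position of the entries, and is decided by a count of rectangles. The two exponents are the same for a purely non melonic model, although its trace invariants have the same limit as those of the free one.

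Questions of this type have been studied for spheres \cite{DF} and for blocks of Haar matrices \cite{Jiang,JM,Stewart}. The closest work is that of Brennan, Bresler and Huang \cite{BBH} on subsets of the entries of a Wishart matrix. Four-cycles and a Hermite statistic of degree four appear there, and the conditions obtained are sharp for large families of subsets. The critical regime of the full Wishart matrix is computed in \cite{RR}. All these ensembles are built explicitly from independent Gaussians, which is not the case for an interacting tensor.

Our proofs rest on convexity and do not use the loop vertex expansion. We start from Barbour's cumulant formula \cite{Barbour}. Related expansions underlie Fathi's higher order Stein kernels \cite{Fathi} and the total variation bounds of De and Kunisky \cite{DK} for sums of independent tensors. The main step here is to show that for a tensor model the formula can be stopped at the tenth cumulant, with an error of order $1/N$ against all square integrable test functions. It can then be restricted to any subspace.

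Section \ref{sec:model} defines the model and states the results. Sections \ref{sec:ibp} and \ref{sec:cum} contain the estimates on the measure, and Sections \ref{sec:crit} and \ref{sec:window} prove the theorems.

\section{The model and the main results}\label{sec:model}

\subsection{Generalities}

Let $D\ge3$ and $\cH=(\mathbb C^N)^{\otimes D}$. For a set of colors $\cC\subset\{1,\dots,D\}$ with complement $\bC$, we use the following notation.
\begin{itemize}
\item $X_\cC$ is the tensor $X\in\cH$ written as an $N^{|\cC|}\times N^{|\bC|}$ matrix.
\item $F_\cC$ is the operator on $\cH\otimes\cH$ which exchanges the indices with colors in $\cC$ between the two factors.
\item $\Pi_\cC(Z)=N^{-|\bC|}\,(\tr_{\bC}Z)\otimes\mathbf 1^{\bC}$ is the orthogonal projection of an operator $Z$ on those acting only on the colors in $\cC$.
\end{itemize}
The symbol $\|\cdot\|$ denotes the Hilbert--Schmidt norm, and $A[\dots]$ the contraction of a symmetric tensor $A$ with the arguments in brackets. The $(p|q)$ \emph{flattening} of a tensor with $p+q$ legs, $p,q\ge1$, is the linear map from $q$ of its legs to the other $p$.

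\subsection{Quartic models and their marginals}

The connected quartic invariants are $V_\cC(T)=\tr(T_\cC T_\cC^*)^2$ with $1\le|\cC|\le D/2$. Fix $\lambda>0$ and a nonempty family $\cQ$ of such sets, no two of them complementary. Put $\cN_\cQ=|\cQ|$, and let $\cN_1$ count the \emph{melonic} interactions, those with $|\cC|=1$. The model of \cite{DGR} is the probability measure
\[
 d\mu\propto e^{-N^{D-1}\left(\|T\|^2+\lambda\sum_{\cC\in\cQ}V_\cC(T)\right)}\,dT\,d\bar T .
\]
Below, $N$ is always large enough. Constants $c$ depend on $D,\cQ,\lambda$ and on their subscripts only, and may change from line to line.

By $U(N)^D$ invariance the entries are centered and uncorrelated, with a common variance $\sigma^2N^{1-D}$. We work with the normalized tensor $X=N^{(D-1)/2}T/\sigma$.

\begin{definition}
Let $E\subset\cH$ be a complex subspace of dimension $M$, with orthogonal projector $P$. The {\bf marginal} $\mu_E$ is the law of $PX$. With $\gamma_E$ the standard complex Gaussian law on $E$ and $L=d\mu_E/d\gamma_E$, we set
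\[
 \TV(E)=\frac12\int|L-1|\,d\gamma_E ,\qquad I(E)=\int\|\nabla\ln L\|^2\,d\mu_E .
\]
\end{definition}

\begin{definition}
The {\bf rectangle numbers} of $E$ and their normalized total are
\[
 R_\cC(E)=\|P^{\otimes2}F_\cC P^{\otimes2}\|^2 ,\qquad
 \Delta(E)=N^{1-D}\Big(\sum_{\cC\in\cQ}R_\cC(E)\Big)^{1/2} .
\]
\end{definition}

When $E$ corresponds to a set of entries, $R_\cC(E)$ counts the ordered rectangles of the matrix $X_\cC$, degenerate ones included, whose four corners belong to the set.

\subsection{Convexity and the cumulant formula}

Derivatives are taken in the real coordinates $x=\sqrt2\,(\operatorname{Re}X,\operatorname{Im}X)$, which have identity covariance. Their density is proportional to $e^{-S}$, where
\[
 S(x)=\frac{\sigma^2}2\|x\|^2+\frac1{24}W[x,x,x,x],\qquad
 W=2\lambda\sigma^4\sum_{\cC\in\cQ}W_\cC ,\qquad
 W_\cC=\tfrac12N^{1-D}\,\nabla^4V_\cC .
\]
Each $V_\cC$ is the fourth power of a Schatten norm, so $\nabla^2S\ge\sigma^2$. By the Bakry--\'Emery criterion \cite{BGL}, linear forms are sub-Gaussian and $\Var f\le\sigma^{-2}\E\|\nabla f\|^2$. Iterating this Poincar\'e inequality gives, for every polynomial $f$,
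\begin{equation}\label{eq:poinc}
 \Var f\le\sum_{j\ge1}\sigma^{-2j}\,\|\E\nabla^jf\|^2 .
\end{equation}

The cumulants $\kappa_j$ are the symmetric tensors $\nabla^j\Phi(0)$, where $\Phi(t)=\ln\E e^{t\cdot x}$. The odd ones vanish and $\kappa_2=\mathbf1$. Expanding $\E[xe^{t\cdot x}]=\nabla\Phi(t)\,\E e^{t\cdot x}$ in $t$ gives, for every polynomial vector field $f$, the finite sum \cite{Barbour}
\begin{equation}\label{eq:barbour}
 \E[x\cdot f]=\sum_{j\ge1}\frac1{j!}\,\langle\kappa_{j+1},\E\nabla^jf\rangle .
\end{equation}

\subsection{Summary of the results}

\noindent{\bf The criterion.} The rectangle numbers decide which marginals are Gaussian.

\begin{theorem}\label{th:crit}
Fix $D\ge3$, $\cQ$ and $\lambda>0$. For every complex subspace $E\subset\cH$,
\begin{equation}\label{eq:fisher}
 c^{-1}\Delta(E)-cN^{-1}\le\sqrt{I(E)}\le c\,\Delta(E)+cN^{-1}.
\end{equation}
Along any sequence of subspaces with $N\to\infty$:
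\begin{itemize}
\item $\TV(E)\to0$ if and only if $\Delta(E)\to0$.
\item $\TV(E)\to1$ if and only if $\Delta(E)\to\infty$. In this case the total variation distance from $\mu_E$ to the set of all Gaussian laws on the real space $E$, of any mean and covariance, also tends to $1$.
\end{itemize}
\end{theorem}

\noindent{\bf The two thresholds.} The extreme values of $\Delta$ at given dimension yield two exponents.

\begin{corollary}\label{cor:thr}
Under the same assumptions:
\begin{enumerate}
\item If $M=o(N^{D-1})$, then $\TV(E)\to0$. For subtensors $E=E_1\otimes\dots\otimes E_D$ this condition is also necessary.
\item If $\TV(E)\to0$, then $M=o(N^{D-1/2})$. If $M/N^{D-1/2}\to\infty$, the distance from $\mu_E$ to the set of Gaussian laws tends to $1$.
\item For every $M=o(N^{D-1/2})$ there are sets of $M$ entries with $\TV(E)\to0$.
\end{enumerate}
\end{corollary}

Both statements are proved in Section \ref{sec:crit}.

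\medskip

\noindent{\bf The critical regime.} Let $G$ be the positive root of $G+2\cN_1\lambda G^2=1$, and put
\[
 u=2\lambda G^2,\qquad a_\cC=\frac u{1+u}\ \text{ if }|\cC|=1,\qquad a_\cC=u\ \text{ if }|\cC|\ge2 .
\]
Define a number $v(E)$ and a positive semidefinite map $\mathbf A_E$ on Hermitian operators by
\[
 v(E)=\frac{N^{2-2D}}4\Big\|P^{\otimes2}\sum_{\cC\in\cQ}a_\cC(F_\cC+F_{\bC})P^{\otimes2}\Big\|^2,\qquad
 \mathbf A_E(Z)=\sum_{\cC\in\cQ,\,|\cC|=1}a_\cC\,P\,\Pi_\cC(PZP)\,P .
\]
Let $\beta_1(E)\ge\beta_2(E)\ge\dots$ be the eigenvalues of $\mathbf A_E$, completed by zeros. We will see that $v(E)$ is comparable to $\Delta(E)^2$. Hence every sequence with bounded $\Delta$ has a subsequence covered by the next theorem.

\begin{theorem}\label{th:window}
Fix $D\ge3$, $\cQ$ and $\lambda>0$. Suppose that $v(E)\to v<\infty$ and $\beta_i(E)\to\beta_i$ for each $i$. Then $\beta_1<1$ and $v_0=v-\frac12\sum_i\beta_i^2\ge0$. Moreover $\TV(E)$ converges to the total variation distance between
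\begin{equation}\label{eq:limit}
 \mathsf N(\sqrt{v_0},1)\otimes\bigotimes_{i\ge1}\mathsf N(0,1-\beta_i)
 \qquad\text{and}\qquad\bigotimes_{i\ge0}\mathsf N(0,1),
\end{equation}
where $\mathsf N(m,s^2)$ is the real normal law.
\end{theorem}

The proof is in Section \ref{sec:window}. Only melonic interactions can produce nonzero $\beta_i$. For an $n\times\dots\times n$ corner with $n^D/N^{D-1}\to\alpha$, one has $\beta_1(E)\le c(n/N)^{D-1}\to0$, and distinct flips are asymptotically orthogonal. Therefore
\[
 \TV(E)\longrightarrow\operatorname{erf}\left(\frac{\alpha u}4\sqrt{\cN_\cQ-\cN_1+\frac{\cN_1}{(1+u)^2}}\ \right).
\]
At this scale a non melonic interaction weighs more than a melonic one.

\section{Integration by parts}\label{sec:ibp}

\subsection{The covariance}

\begin{lemma}\label{lem:cov}
We have $\sigma^2=G+O(1/N)$.
\end{lemma}

\pf The Poincar\'e inequality for a coordinate gives $\sigma\le1$. The matrix $X_\cC X_\cC^*$ has mean $N^{D-|\cC|}\mathbf1$, and each of its entries has variance at most $c\sigma^{-2}N^{D-|\cC|}$. Hence
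\[
 \E V_\cC(X)=N^{2D-|\cC|}+O(\sigma^{-2}N^{D+|\cC|}).
\]
Since $|\cC|\le D-2$, the identity $\E[x\cdot\nabla S]=2N^D$ becomes $1=\sigma^2+2\cN_1\lambda\sigma^4+O(1/N)$. \qed

\subsection{The vertex}

The group $U(N)^D$ acts irreducibly on the real space $\cH$. By Schur's lemma, the $(1|j-1)$ flattening of an invariant symmetric tensor $A$ of order $j$ has operator norm $\|A\|/\sqrt{2N^D}$.

Passing to the coordinates $X,\bar X$ is a unitary change of basis. In these coordinates $W_\cC$ has six nonzero blocks, each equal to $N^{1-D}(F_\cC+F_{\bC})$. Thus $\|W_\cC\|\le cN$, and the $(1|3)$ flattening of $W$ has norm at most $c\theta$, where
\[
 \theta=N^{1-D/2}.
\]

If $h$ denotes the real coordinates of $H\in\cH$, expanding $V_\cC(X+H)$ gives
\begin{equation}\label{eq:hess}
 W_\cC[x,x,h,h]=4N^{1-D}\Big(\|X_\cC^*H_\cC\|^2+\|H_\cC X_\cC^*\|^2+\operatorname{Re}\tr(X_\cC H_\cC^*)^2\Big).
\end{equation}
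Real quadratic forms split orthogonally into Hermitian forms and real parts of holomorphic forms. For instance $(x\cdot h)^2=2|\langle H,X\rangle|^2+2\operatorname{Re}\langle H,X\rangle^2$. Comparing with \eqref{eq:hess}, the $(2|2)$ flattening of $W_\cC$ acts on these two summands as
\begin{equation}\label{eq:flat}
 \mathbf W_\cC=\big(2N^{1-|\cC|}\Pi_\cC+2N^{1-|\bC|}\Pi_{\bC}\big)\ \oplus\ 2N^{1-D}F_\cC .
\end{equation}
It vanishes on antisymmetric tensors. In particular the $(2|2)$ flattening of $W$ satisfies
\begin{equation}\label{eq:pos}
 -cN^{1-D}\le\mathbf W\le c .
\end{equation}

\subsection{Expected derivatives}

The next bound is a converse of \eqref{eq:poinc}. For a Gaussian measure it is Bessel's inequality for Hermite polynomials.

\begin{lemma}\label{lem:meyer}
Let $f$ be a polynomial, or a smooth bounded function with bounded derivatives, possibly vector valued. Then $\|\E\nabla^jf\|\le c_j\|f\|_{L^2(\mu)}$.
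\end{lemma}

\pf Summing over components, we may take $f$ scalar. For a symmetric tensor $a$ of order $j$, let $\delta(a)=(-1)^je^S\langle a,\nabla^j\rangle e^{-S}$. Then $\langle a,\E\nabla^jf\rangle=\E[\delta(a)f]$, so it suffices to prove $\E\,\delta(a)^2\le c_j\|a\|^2$.

The functions $\delta(a)$ are generated by $e^{S(x)-S(x-s)}$. The shift $x\to x+s+t$ gives
\[
 \E\big[e^{S(x)-S(x-s)}e^{S(x)-S(x-t)}\big]=\E\,e^{S(x+s+t)-S(x+s)-S(x+t)+S(x)}
 =\E\exp\sum_{p,q\ge1}\frac{\nabla^{p+q}S(x)[s^{\otimes p},t^{\otimes q}]}{p!\,q!}.
\]
Differentiate $j$ times in $s$ and $j$ times in $t$ at the origin. This writes $\E\,\delta(a)^2$ as a sum of at most $c_j$ terms $\E\langle a,Ba\rangle$, where $B$ is a tensor product of $(p|q)$ flattenings of the tensors $\nabla^{p+q}S(x)$. It remains to check that the operator norms of these flattenings have moments of all orders bounded u niformly in $N$.

For $\nabla^4S=W$ this was shown above. Put $\chi=N^{(1-D)/2}\max_{\cC\in\cQ}\|X_\cC\|_\op$. By \eqref{eq:hess}, $\|\nabla^2S\|_\op\le1+c\chi^2$. Next, $\nabla^3S[h]=\mathbf W(x\otimes h)$. For $\mathcal A=\cC$ or $\bC$ we have
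\[
 N^{1-|\mathcal A|}\|\Pi_{\mathcal A}(XH^*)\|=N^{1-(D+|\mathcal A|)/2}\|X_{\mathcal A}H_{\mathcal A}^*\|\le\chi\|H\|,
 \qquad N^{1-D}\|X\|\le\chi .
\]
By \eqref{eq:flat}, the flattenings of $\nabla^3S$ therefore have norm at most $c\chi$. Finally, both sides of $X_\cC$ are at most $N^{D-1}$. Sub-Gaussianity and a union bound over $\frac14$-nets of the two unit spheres show that all moments of $\chi$ are bounded. \qed

\section{Cumulants}\label{sec:cum}

\subsection{Bounds at all orders}

At small coupling the following estimate is a consequence of Theorem 3 of \cite{DGR}. We need it for every $\lambda>0$.

\begin{lemma}\label{lem:cum}
For even $j$, $\|\kappa_j\|\le c_jN^{D/2}\theta^{j/2-1}$.
\end{lemma}

\pf Let $k_j=\|\kappa_j\|/\sqrt{2N^D}$ be the norm of the $(1|j-1)$ flattening of $\kappa_j$.

We first show $k_j\le c_j$. Given a symmetric tensor $a$ of order $j-1$, choose the polynomial $f$ with $\nabla^{j-1}f=(j-1)!\,a$ and $\E\nabla^if=0$ for $0\le i<j-1$. By \eqref{eq:barbour}, $\E[xf]=\kappa_j[a]$. The coordinates of $x$ are orthonormal in $L^2(\mu)$, so \eqref{eq:poinc} gives $\|\kappa_j[a]\|\le\|f\|_{L^2(\mu)}\le c_j\|a\|$.

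The Schwinger--Dyson equation $\int t\cdot\nabla e^{t\cdot x-S}\,dx=0$ reads
\[
 \|t\|^2=\sigma^2\,t\cdot\nabla\Phi+\tfrac16W[t,\nabla^3\Phi]+\tfrac12W[t,\nabla\Phi,\nabla^2\Phi]+\tfrac16W[t,\nabla\Phi,\nabla\Phi,\nabla\Phi].
\]
By Schur's lemma, $\sigma^2\mathbf1+\frac12W[\mathbf1]=\nu\mathbf1$ for a scalar $\nu$. The part of degree two in $t$ gives
\begin{equation}\label{eq:nu}
 \nu=1+O(\theta k_4).
\end{equation}
The part of even degree $j\ge4$, multiplied by $(j-1)!$, gives
\begin{equation}\label{eq:SD}
 \mathcal L_j\kappa_j=-B_j,\qquad \mathcal L_j=\nu+\tfrac{j-1}2\Sym\circ\,\mathbf W_{12}.
\end{equation}
Here $\mathbf W_{12}$ acts on the first two legs and $\Sym$ is symmetrization. The tensor $B_j$ is a linear combination, with coefficients depending only on $j$, of symmetrized contractions of three kinds.
\begin{itemize}
\item Three legs of $W$ are joined to $\kappa_{j+2}$. The norm is at most $c\theta\|\kappa_{j+2}\|$.
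\item Two legs are joined to $\kappa_p$ and one to $\kappa_q$, with $p,q\ge4$ and $p+q=j+2$. By \eqref{eq:pos} the norm is at most $c\|\kappa_p\|k_q$.
\item One leg is joined to each of $\kappa_p,\kappa_q,\kappa_r$, with $p+q+r=j+2$. The norm is at most $\|W\|k_pk_qk_r$.
\end{itemize}
By \eqref{eq:pos} and \eqref{eq:nu}, $\mathcal L_j\ge\frac12$ on symmetric tensors for large $N$. This is why $\lambda$ need not be small. With the same ranges of summation we obtain
\[
 k_j\le c_j\Big(\theta k_{j+2}+\sum k_pk_q+\theta\sum k_pk_qk_r\Big).
\]

We claim that $k_j\le c_{j,m}\theta^{\min(j/2-1,\,m)}$ for all integers $m\ge0$. This holds for $m=0$. Assume it for $m$ and all $j$, and prove it for $m+1$ by induction on $j$, starting from $k_2=1$. The first term has exponent $1+\min(j/2,m)$. In the two sums all indices are less than $j$, and the exponents add up to at least $\min(j/2-1,m+1)$. This proves the claim, and $m=j/2-1$ gives the lemma. \qed

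\subsection{The fourth cumulant}

The leading term below is the familiar sum of chains of bubbles; see \cite{BGRT} for the melonic case. Since $\|W_\cC\|$ is of order $N$, the relative error is $O(1/N)$.

\begin{lemma}\label{lem:four}
We have $\kappa_4=-\sum_{\cC\in\cQ}a_\cC W_\cC+\mathcal E$, where $\mathcal E$ is invariant and $\|\mathcal E\|\le c$.
\end{lemma}

\pf All errors in this proof are in Hilbert--Schmidt norm. By Lemma \ref{lem:cum}, $\nu=1+O(1/N)$ and $B_4=W+O(\theta\|\kappa_6\|)=W+O(1)$.

Multiply two operators of the form \eqref{eq:flat}. The holomorphic part has norm $O(N^{2-D})$. The Hermitian part is a sum of terms $4N^{2-|\mathcal A|-|\mathcal B|}\Pi_{\mathcal A\cap\mathcal B}$, of norm $4N^{2-|\mathcal A\cup\mathcal B|}$. Hence $\mathbf W_\cC\mathbf W_{\cC'}=O(1)$, unless $\cC=\cC'$ is melonic, in which case it equals $4\Pi_\cC+O(1)$.

For melonic $\cC$, the operator $2\Pi_\cC$ gives the first of the three terms in \eqref{eq:hess}. These terms are equal at $h=x$, so $\Sym(2\Pi_\cC)=\frac13W_\cC$. Using Lemma \ref{lem:cov}, we get
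\[
 \mathcal L_4W_\cC=(1+u\,\mathbf 1_{|\cC|=1})W_\cC+O(1),\qquad\text{hence}\qquad
 \mathcal L_4\Big(\kappa_4+\sum_{\cC\in\cQ}a_\cC W_\cC\Big)=O(1).
\]
We conclude with $\mathcal L_4\ge\frac12$. \qed

\subsection{Restriction to a subspace}

Write $A^E$ for the tensor $A$ with every leg projected on $E$. The cumulants of $\mu_E$ are the $\kappa_j^E$.

\begin{lemma}\label{lem:res}
For every complex subspace $E$, writing $\Delta=\Delta(E)$,
\begin{gather}
 M^4N^{-2D}\le R_\cC(E)\le M^2,\qquad c^{-1}\Delta^2\le v(E)\le c\Delta^2, \label{eq:rect}\\
 \|\mathcal E^E\|\le c(\Delta/N)^{1/2},\qquad \|\kappa_j^E\|\le c_j\Delta^{3/4}N^{-1/4}\quad(j\ge6), \label{eq:high}\\
 \|\kappa_4^E\|=\sqrt{24\,v(E)}+O\big((\Delta/N)^{1/2}\big). \label{eq:k4}
\end{gather}
\end{lemma}

\pf Take the Schmidt decomposition $P=\sum_is_iA_i\otimes B_i$ across $\cC$ and $\bC$, with orthonormal Hermitian $A_i$ and $B_i$. Then
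\[
 R_\cC=\tr(P^{\otimes2}F_\cC P^{\otimes2}F_\cC)=\sum_is_i^4=R_{\bC},\qquad \sum_is_i^2=M .
\]
Pairing $P$ with the identity, which is a product operator of norm $N^{D/2}$, gives $\max_is_i\ge MN^{-D/2}$. The bounds on $R_\cC$ follow.

After regrouping its four indices, $P^{\otimes2}F_\cC P^{\otimes2}$ becomes the positive semidefinite map $Z\mapsto N^{|\bC|}P\,\Pi_\cC(PZP)P$. The regrouping is the same for every set of colors. So all cross terms in $v(E)$ are nonnegative, which gives the lower bound on $v(E)$. The upper bound is the triangle inequality.

Now let $A$ be an invariant tensor of order $2k$. Its nonzero blocks in complex coordinates are operators on $\cH^{\otimes k}$ which commute with $U(N)^D$. By Schur--Weyl duality they are linear combinations of the $k!^D$ operators permuting the indices of each color. The Gram matrix of these operators is $N^{Dk}(\mathbf1+O_k(1/N))$, so the coefficients are at most $c_kN^{-Dk/2}\|A\|$. A unitary operator compressed to $E^{\otimes k}$ has norm at most $M^{k/2}$. Hence
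\[
 \|A^E\|\le c_k(M/N^D)^{k/2}\|A\| .
\]
By \eqref{eq:rect}, $M/N^D\le(\Delta/N)^{1/2}$. By Lemma \ref{lem:cum}, $\|\kappa_j\|\le c_jN^{1/2}$ for $j\ge6$. This gives \eqref{eq:high}. Equation \eqref{eq:k4} follows from Lemma \ref{lem:four} on summing over the six blocks. \qed

\section{The criterion}\label{sec:crit}

We write $y=Px$ and $w=\|\kappa_4^E\|^2/24$. Lemma \ref{lem:res} and Young's inequality give
\begin{equation}\label{eq:w}
 c^{-1}\Delta-c/N\le\sqrt w\le c\Delta+c/N,\qquad \|\kappa_j^E\|\le c_j(\Delta+1/N)\quad(j\ge4).
\end{equation}

\subsection{Upper bound}

With $\delta$ as in the proof of Lemma \ref{lem:meyer} and $(e_b)$ the coordinate basis, define a vector field $r$ by
\[
 r_b=x_b-\sum_{j=1}^{9}\frac1{j!}\,\delta\big(\kappa_{j+1}[e_b]\big).
\]
For every vector field $f$ allowed in that lemma,
\begin{equation}\label{eq:trunc}
 \E[x\cdot f]=\sum_{j=1}^9\frac1{j!}\langle\kappa_{j+1},\E\nabla^jf\rangle+\E[r\cdot f].
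\end{equation}
The field $r$ is a polynomial of degree at most $27$, so we may take $f=r$ and compare with \eqref{eq:barbour}. Lemmas \ref{lem:meyer} and \ref{lem:cum} yield
\[
 \|r\|_{L^2(\mu)}^2=\sum_{j=11}^{27}\frac1{j!}\langle\kappa_{j+1},\E\nabla^jr\rangle\le cN^{D/2}\theta^5\,\|r\|_{L^2(\mu)} .
\]
Thus $\|r\|_{L^2(\mu)}\le cN^{5-2D}\le c/N$.

Now take $f(x)=\varphi(Px)$, with $\varphi:E\to E$ smooth and compactly supported. All legs of $\nabla^jf$ lie in $E$, so $\kappa_{j+1}$ can be replaced by $\kappa_{j+1}^E$ in \eqref{eq:trunc}. The term $j=1$ is $\E\operatorname{div}\varphi$. Gaussian integration by parts and Lemma \ref{lem:meyer} give
\[
 \int\varphi\cdot\nabla\ln L\;d\mu_E=\E[y\cdot\varphi-\operatorname{div}\varphi]
 \le c\Big(\sum_{j=4}^{10}\|\kappa_j^E\|+\frac1N\Big)\|\varphi\|_{L^2(\mu_E)} .
\]
Such $\varphi$ are dense in $L^2(\mu_E)$. With \eqref{eq:w}, this proves the upper bound in \eqref{eq:fisher}.

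The Gaussian logarithmic Sobolev inequality \cite{BGL} reads $\int\ln L\,d\mu_E\le I(E)/2$. The inequalities of Pinsker and of Bretagnolle--Huber then give
\[
 \TV(E)\le\tfrac12\sqrt{I(E)},\qquad \TV(E)\le1-\tfrac12e^{-I(E)/2}.
\]
Hence $\Delta\to0$ implies $\TV(E)\to0$, and $\TV(E)\to1$ implies $\Delta\to\infty$.

\subsection{Lower bound}

Let $\He_j(y)$ be the Hermite tensors, generated by $e^{t\cdot y-\|t\|^2/2}$. Their means under $\mu_E$ are $0$ for $j=1,2,3$ and $\kappa_4^E$ for $j=4$. Consider
\begin{equation}\label{eq:Y}
 Y=\tfrac1{24}\langle\kappa_4^E,\He_4(y)\rangle .
\end{equation}
Under $\gamma_E$ it has mean $0$ and variance $w$. Under $\mu_E$ it has mean $w$, and its first three derivatives are centered. By \eqref{eq:poinc}, both $\Var Y$ and $\E\|\nabla Y\|^2$ are at most $cw$.

Since $y\cdot\nabla Y-\operatorname{div}\nabla Y=4Y$, we have $4w=\E[\nabla Y\cdot\nabla\ln L]\le\sqrt{cw\,I(E)}$. With \eqref{eq:w}, this proves the lower bound in \eqref{eq:fisher}.

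Suppose a statistic has means $m_1,m_2$ and variances $s_1^2,s_2^2$ under two laws. Centering it at $(m_1+m_2)/2$ and applying the Cauchy--Schwarz inequality shows that their total variation distance is at least
\begin{equation}\label{eq:test}
 \frac{(m_1-m_2)^2}{(m_1-m_2)^2+2s_1^2+2s_2^2}.
\end{equation}
Thus $\TV(E)\ge w/(w+c)$, which completes both equivalences in Theorem \ref{th:crit}.

It remains to treat the other Gaussian laws. Let $\gamma'$ have mean $m$ and covariance $\mathbf1+A$, and suppose its distance to $\mu_E$ is at most $1-\eta$. We show that $w\le c_\eta$.

For a unit vector $e$, the event $|e\cdot y|^2\le2/\eta$ has probability at least $1-\eta/2$ under $\mu_E$, hence at least $\eta/2$ under $\gamma'$. So $\|A\|_\op\le c_\eta$, and $\gamma'$ has Poincar\'e constant at most $c_\eta$. Applying \eqref{eq:test} to $m\cdot y$ gives $\|m\|\le c_\eta$. The two means of $y\cdot Ay$ differ by $\|A\|^2+m\cdot Am$, and its two variances are at most $c_\eta\|A\|^2$. So \eqref{eq:test} also gives $\|A\|\le c_\eta$.

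The mean of $\He_j$ under $\gamma'$ is a sum of tensor products of $m$ and $A$. Hence the means of $Y$ and of its derivatives under $\gamma'$ have norm at most $c_\eta\sqrt w$, and the iterated Poincar\'e inequality gives $\int Y^2d\gamma'\le c_\eta w$. A last application of \eqref{eq:test}, to $Y$, yields $w\le c_\eta$. This proves Theorem \ref{th:crit}. \qed

\subsection{The two thresholds}

By \eqref{eq:rect},
\[
 \big(M/N^{D-1/2}\big)^2\le\Delta(E)/\sqrt{\cN_\cQ}\le M/N^{D-1}.
\]
The right inequality is an equality for subtensors, because $F_\cC$ then commutes with $P^{\otimes2}$. This proves the first two parts of Corollary \ref{cor:thr}.

For the third, take $J\subset\mathbb Z/N\mathbb Z$ and keep the $|J|N^{D-1}$ entries with $n^1+\dots+n^D\in J$. The index sums at the four corners of a rectangle satisfy $j_1+j_2=j_3+j_4$. Each solution in $J^4$ comes from exactly $N^{2D-3}$ rectangles, whatever $\cC$ is. Therefore
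\[
 \Delta(E)^2=\frac{\cN_\cQ}N\;\#\{(j_1,j_2,j_3,j_4)\in J^4:\ j_1+j_2=j_3+j_4\}.
\]
By \cite{ET}, the interval $[1,N/2]$ contains a Sidon set of size at least $\sqrt N/c$, that is, a set in which this equation has only trivial solutions. For a subset $J$ of size $\lceil M/N^{D-1}\rceil=o(\sqrt N)$, we get $\Delta^2\le2\cN_\cQ|J|^2/N\to0$. Discarding surplus entries cannot increase the total variation distance. \qed

\section{The critical regime}\label{sec:window}

Under the assumptions of Theorem \ref{th:window}, both $\Delta(E)$ and $I(E)$ are bounded. By Lemma \ref{lem:res}, $w\to v$ and $\|\kappa_j^E\|\to0$ for each $j\ge6$. In this section $\|\cdot\|_p$ is the norm of $L^p(\gamma_E)$ and $\diamond$ is the Gaussian Wick product. With $Y$ as in \eqref{eq:Y}, set
\[
 \ell_K=\sum_{m=0}^K\frac{Y^{\diamond m}}{m!}.
\]
Expanding $\E\,e^{t\cdot y-\|t\|^2/2}=\exp\sum_{j\ge4}\kappa_j^E[t^{\otimes j}]/j!$ in powers of $t$ shows that, for fixed $K$ and uniformly over polynomials $q$ of degree at most $4K$,
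\begin{equation}\label{eq:match}
 \int q\,d\mu_E=\int q\,\ell_K\,d\gamma_E+o(1)\|q\|_2 .
\end{equation}
We first find the limiting law of $\ell_K$, and then show that $\ell_K$ approximates $L$.

\subsection{The explicit terms}

We use a form of the fourth moment theorem of Nualart, Peccati and Tudor \cite{NP}. Consider finitely many elements of Gaussian chaoses of fixed orders, asymptotically orthogonal and with convergent variances. Suppose all flattenings of their kernels tend to zero in operator norm. Then these elements and their Wick monomials converge jointly, in law and in moments, to independent Gaussians and the corresponding Wick monomials.

To see this, multiply a Wick monomial by one of the elements and apply the product formula. A term is $o(1)$ in every $L^p$ as soon as two kernels in it are contracted along some, but not all, of the legs of one of them. The remaining terms are those of the recursion for Hermite polynomials.

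By Lemma \ref{lem:four}, \eqref{eq:flat} and \eqref{eq:high}, the $(2|2)$ flattening of $\kappa_4^E$ is $-2\mathbf A_E+o(1)$ in operator norm. Its $(1|3)$ flattening is $O(\theta)$. For the indices $i$ with $\beta_i>0$, let $b_i$ be orthonormal eigenvectors of $\mathbf A_E$ for $\beta_i(E)$, viewed as real symmetric matrices on $E$. Since $\|\Pi_\cC Z\|_\op\le N^{(1-D)/2}\|Z\|$ for melonic $\cC$, the eigenvalue equation gives $\|b_i\|_\op\to0$.

Put $\xi_i=\langle b_i,\He_2\rangle/\sqrt2$. Under $\mu_E$ it is centered, with variance $1+\frac12\kappa_4[b_i,b_i]\to1-\beta_i$. Lemma \ref{lem:meyer} with $j=2$ bounds this variance from below, so $\beta_1<1$.

Define
\[
 Y_0=Y+\frac12\sum_{i\le r_N}\beta_i\,\xi_i^{\diamond2},
\]
where $r_N$ increases slowly enough to the number, possibly infinite, of positive $\beta_i$. The kernel of $24Y_0$ is $\kappa_4^E+6\sum_{i\le r_N}\beta_i\Sym(b_i\otimes b_i)$. Up to $O(\|b_i\|_\op)$, the $(1|3)$ flattening of $\Sym(b_i\otimes b_i)$ is zero and its $(2|2)$ flattening is one third of the projector on $b_i$. Also $\sum\beta_i^2<\infty$, because $\|\kappa_4^E\|$ is bounded. Hence all flattenings of the kernel of $Y_0$ tend to zero.

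It follows that $Y_0$ and the $\xi_i^{\diamond2}$ are asymptotically orthogonal, with $\|\xi_i^{\diamond2}\|_2^2\to2$. So $\|Y_0\|_2^2\to v_0$, which is therefore nonnegative. Apply the fourth moment theorem to $Y_0,\xi_1,\dots,\xi_r$ and then let $r$ grow. This is allowed since $\sum\beta_i^2<\infty$ and Wick products of fixed order are bounded in $L^2$. We find that the $Y^{\diamond m}$ converge jointly, in law and in moments, to the Wick powers of
\[
 Y_\infty=\sqrt{v_0}\,g_0-\frac12\sum_{i\ge1}\beta_i(g_i^2-1),
\]
where the $g_i$ are independent standard Gaussians.

Let $L_\infty$ be the density of the first law in \eqref{eq:limit} with respect to the second. Its $p$-th moment is
\[
 e^{p(p-1)v_0/2}\prod_{i\ge1}(1-\beta_i)^{(1-p)/2}\big(1+(p-1)\beta_i\big)^{-1/2},
\]
which is finite for every $p\ge1$. Comparing Hermite generating functions gives the orthogonal expansion $L_\infty=\sum_mY_\infty^{\diamond m}/m!$. Consequently the law of $\ell_K$ under $\gamma_E$ tends to that of $L_\infty$ in quadratic Wasserstein distance, as $N\to\infty$ and then $K\to\infty$.

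\subsection{The rest term}

It remains to prove
\begin{equation}\label{eq:rest}
 \lim_{K\to\infty}\limsup_{N\to\infty}\|L-\ell_K\|_1=0 .
\end{equation}
Let $U_t$ be the Ornstein--Uhlenbeck semigroup on $E$. Fix $t>0$ and take any function $\varphi$ with $|\varphi|\le1$; all bounds below are uniform in $\varphi$. Put $f=U_t\varphi$, and let $q$ be the projection of $f$ on polynomials of degree at most $4K$. By hypercontractivity \cite{BGL}, with $p=1+e^{2t}>2$,
\[
 \|f-q\|_2\le e^{-4Kt},\qquad \|q\|_p\le1,\qquad \|q^2\|_2\le c_K .
\]

Apply \eqref{eq:match} to $q^2$, with any $K'\ge2K$ in place of $K$. Couple $\ell_{K'}$ optimally with a copy of $L_\infty$, and let $N\to\infty$ and then $K'\to\infty$. H\"older's inequality gives
\[
 \limsup_N\int q^2\,d\mu_E\le\|L_\infty\|_{p/(p-2)}=:C_t .
\]
This constant does not depend on $K$.

The relative entropy of $\mu_E$ is bounded, so $\mu_E(L>e^{Kt})=O(1/(Kt))$. Splitting the integral along this event,
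\[
 \limsup_N\int|f-q|\,d\mu_E\le e^{-3Kt}+(1+\sqrt{C_t})\,O\big((Kt)^{-1/2}\big).
\]
By \eqref{eq:match} again, $\int q\,d\mu_E=\int f\ell_K\,d\gamma_E+o(1)$. Taking the supremum over $\varphi$, we conclude that $\|U_t(L-\ell_K)\|_1\to0$ as $N\to\infty$ and then $K\to\infty$.

Finally we remove the smoothing. Let $y,y'$ be the positions of a stationary Ornstein--Uhlenbeck process at times $0$ and $t$. The mean square of $\sqrt{L(y)}-\sqrt{L(y')}$ is at most $2t\|\nabla\sqrt L\|_2^2=tI(E)/2$. The Cauchy--Schwarz inequality then gives $\|L-U_tL\|_1\le\sqrt{2tI(E)}$. Moreover
\[
 \limsup_N\|\ell_K-U_t\ell_K\|_2^2\le\sum_{m\ge0}(1-e^{-4mt})^2\,\|Y_\infty^{\diamond m}/m!\|_2^2 .
\]
Both bounds are independent of $K$ and vanish as $t\to0$, which proves \eqref{eq:rest}. Hence $\|L-1\|_1\to\|L_\infty-1\|_1$, and Theorem \ref{th:window} follows. \qed

\end{document}
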